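# Narrow Reconfiguration of OBDDs Can Require Doubly Exponential Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reconfiguration width of a Boolean circuit applied to functions $f_1,\dots,f_k$ was introduced by de Oliveira Oliveira and Van den Broeck. It is the largest width of the ordered binary decision diagram (OBDD) of a function computed at a gate, under one fixed variable order. We ask what it costs to keep this width small when the circuit may be chosen freely.

For every $W\ge 19$ and every $k$ above a constant multiple of $\log^4 W$, we construct $k$ functions and a target, all of width at most 5, with two properties. Some circuit produces the target with reconfiguration width at most 19. Every circuit that produces it with reconfiguration width at most $W$ has $2^{2^{\Omega(k/\log^4 W)}}$ gates. For each fixed $W\ge19$, we also prove that deciding whether reconfiguration width at most $W$ is achievable is EXPTIME-complete. Finally, if the inputs and the target have width at most $p$, and the target is a Boolean combination of the inputs, then width $p^{\lfloor k/2\rfloor+1}$ is achievable. This exponent is optimal.

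## 1 Introduction

Symbolic algorithms build Boolean functions by applying AND, OR and NOT to decision diagrams that are already available. Their memory consumption is often determined by the intermediate diagrams, which may be much larger than the inputs and the output.

De Oliveira Oliveira and Van den Broeck [11] capture this with the *reconfiguration width* of a circuit $C$ with respect to functions $f_1,\dots,f_k$. It is the maximum OBDD width of a function appearing at a gate of $C$. They give fixed-parameter algorithms that decompose a target along a given circuit while respecting a bound on this width. They show that inputs of width $p$ and a circuit of depth $d$ give reconfiguration width at most $p^{2^d}$. They also remark that the number of gates, one of their parameters, is bounded by Shannon's $O(2^k/k)$.

However, replacing a circuit by a smaller one changes its intermediate functions. This leads to the question of this work.

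> If a target can be reached by a narrow circuit, can it be reached by a narrow circuit of roughly Shannon size? Does it help to allow considerably more width?

Both answers are negative. Removing repeated gates shows that $2^{2^k}$ gates always suffice, and we prove that a doubly exponential number can be necessary. The theorems of [11] are unaffected, but Shannon's bound cannot be used when the width is constrained.

### 1.1 Our Results

All OBDDs use the same fixed variable order. Circuits have AND and OR gates of fan-in two and NOT gates, with no restriction on depth or fan-out.

Our main result (Theorem 6.1) is a trade-off. Given $W\ge19$ and $k\ge c\log^4W$, for an absolute constant $c$, there are functions $f_1,\dots,f_k,f$ of width at most 5 such that:

1. $f$ can be reached with reconfiguration width at most $19$;
2. reaching $f$ with reconfiguration width at most $W$ takes $2^{2^{\Omega(k/\log^4W)}}$ gates;
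3. $f$ can be reached with reconfiguration width at most $2W+3$ by $O(\log^2W)$ gates.

For fixed $W$, the lower bound is $2^{2^{\Omega(k)}}$. This is optimal up to the constant in the top exponent, and it is exponential in a positive power of the total size of the OBDDs. For $W=2^{k^{1/5}}$, the lower bound is still $2^{2^{\Omega(k^{1/5})}}$.

We next consider the problem of deciding whether a narrow circuit exists.

> **Problem name:** FreeReconfiguration
> **Given:** A number $W$, and OBDDs of width at most $p$ for functions $f_1,\dots,f_k,f$ of $n$ variables.
> **Parameters:** $k$, $p$.
> **Question:** Does some circuit produce $f$ from $f_1,\dots,f_k$ with reconfiguration width at most $W$?

For each fixed $W\ge19$ this problem is EXPTIME-complete, already for $p=5$. It is even EXPTIME-hard to distinguish optimal width at most 19 from optimal width greater than $W$ (Theorem 6.2). The problem is solvable in time $2^{O(2^k)}p^{O(k)}n$, and the doubly exponential dependence on $k$ is necessary without any complexity assumption (Corollary 6.3).

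Lastly, we determine the worst-case optimal width, up to a factor depending only on $k$. The product construction gives the bound $p^k$ for every circuit. When the target also has width at most $p$, the right exponent is $\lfloor k/2\rfloor+1$, and it can be attained with $O(2^k/k)$ gates (Theorem 4.1).

The first two results follow from a simulation (Theorem 4.3). We encode a system of parity equations, possibly of size doubly exponential in $k$, into $k$ OBDDs. Every narrow circuit over these OBDDs must then carry out Gaussian elimination on the system, introducing only a few equations per gate.

## 2 Preliminaries

### 2.1 Basics

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. Bits are added in $\mathbb F_2$. The sum of two sets is their symmetric difference. A *period* of a function $H$ on a vector space is a vector $\delta$ with $H(z+\delta)=H(z)$ for all $z$. The periods form a subspace.

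### 2.2 OBDD Width

The *width* $\mathrm w(f)$ of $f:\{0,1\}^n\to\{0,1\}$ is the maximum, over $i\in[n]$, of the number of distinct subfunctions obtained by fixing the first $i$ variables. This is the width of the canonical layered OBDD for $f$ [4, 11]. We have $\mathrm w(\neg f)=\mathrm w(f)$. Any Boolean combination of $f_1,\dots,f_j$ has width at most $\mathrm w(f_1)\cdots\mathrm w(f_j)$.

### 2.3 Boolean Circuits

A circuit is a sequence of gates. Each gate is an input variable, the negation of an earlier gate, or the conjunction or disjunction of two earlier gates. After substituting $f_1,\dots,f_k$ for the variables, every gate computes a function on $\{0,1\}^n$.

The circuit *reconfigures* $f_1,\dots,f_k$ into $f$ if its last gate computes $f$. Its *reconfiguration width*, or simply *width*, is the maximum width of a function computed at a gate [11]. We write $\mathrm w^*(f;f_1,\dots,f_k)$ for the minimum width of such a circuit.

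In [11], every variable must occur and every non-final gate must be used. An unused gate $u$ can be absorbed by replacing the output $g$ with $g\vee(u\wedge\neg u)$. Adopting that convention turns $m$ gates into $O(m+k)$ gates and changes none of our width bounds or lower bounds.

## 3 Matrices vs OBDDs

We will specify our OBDDs through matrices. Let $U$ be a finite set, and let $\mathcal M$ be a finite list of matrices with entries in $U$, in which every element of $U$ occurs. For $h:U\to\{0,1\}$, let $h(M)$ be the result of applying $h$ to each entry of $M$. Define

$$\rho(h)=\max_{M\in\mathcal M}\ \bigl(\text{number of distinct rows of }h(M)\bigr).$$

The next lemma realizes $\rho$ as an OBDD width, for all $h$ simultaneously.

**Lemma 3.1.** *Let $n$ be the total number of rows and columns in $\mathcal M$. There is a surjection $\mu:\{0,1\}^n\to U$ such that, for every $h:U\to\{0,1\}$,*

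$$\rho(h)\le \mathrm w(h\circ\mu)\le\rho(h)+3 .$$

*The OBDD for $h\circ\mu$ is computable in polynomial time from $\mathcal M$ and the table of $h$.*

*Proof.* For each matrix in turn, introduce one variable per row, followed by one variable per column. In an assignment $x$, the first row variable equal to 1 selects a matrix $M$ and a row. The first column variable of $M$ equal to 1 selects a column, with the last column as default. Let $\mu(x)$ be the selected entry. If all row variables are 0, let $\mu(x)$ be a fixed element of $U$.

Consider the prefixes of a given length. Those that select no row give one subfunction. Those that have determined both a row and a column give constants. Every other prefix ends among the variables of the selected matrix $M$, which is determined by the length. Its subfunction depends only on the selected row of $h(M)$. This proves the upper bound and describes the OBDD.

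Immediately after the row variables of $M$, distinct rows of $h(M)$ give distinct subfunctions. This proves the lower bound. ∎

Composition with $\mu$ is injective and commutes with Boolean operations. We may therefore treat a circuit over $h_1\circ\mu,\dots,h_k\circ\mu$ as a circuit whose gates are functions on $U$.

## 4 Reconfiguration with a Free Circuit

We first determine how much width may be needed when size is unrestricted.

**Theorem 4.1.** *Let $k\ge2$ and $p\ge5$, and let $q$ be the largest power of two not exceeding $p-3$.*

1. *If $f,f_1,\dots,f_k$ have width at most $p$ and $f$ is a Boolean combination of $f_1,\dots,f_k$, then a circuit with $O(2^k/k)$ gates and width at most $p^{\lfloor k/2\rfloor+1}$ reconfigures them into $f$.*
2. *There are such functions with $f=f_1+\dots+f_k$ and $\mathrm w^*(f;f_1,\dots,f_k)\ge q^{\lfloor k/2\rfloor+1}$.*

*Proof.* (1) Write $f=g(f_1,\dots,f_k)$ and $\ell=\lfloor k/2\rfloor$. For each $a\in\{0,1\}^\ell$, compute the indicator $m_a$ of $(f_1,\dots,f_\ell)=a$. Also compute $g_a=g(a,f_{\ell+1},\dots,f_k)$, using $O(2^{k-\ell}/(k-\ell))$ gates by Shannon's bound [16]. Then take the disjunction of the functions $m_a\wedge g_a$, one at a time. The total size is $O(2^k/k)$.

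Since $m_a\wedge g_a=m_a\wedge f$, each partial disjunction is a Boolean combination of $f_1,\dots,f_\ell,f$. Thus every gate is a Boolean combination of at most $\ell+1$ functions of width at most $p$.

(2) Let $U$ be the space of even-weight vectors $(x_0,\dots,x_k)$, let $e_0,\dots,e_k$ be the unit vectors, and write $q=2^\lambda$. For each partition of $\{0,\dots,k\}$, take the following matrix.

- A row is a tuple $(a_0,\dots,a_k)$ of vectors in $\mathbb F_2^\lambda$ whose sum over each part is zero.
- A column consists of a part $P$, a vector $y\in\mathbb F_2^\lambda$, and a point $z\in U$.
- The entry is $z+\sum_{i\in P}\langle a_i,y\rangle e_i$.

Under the coordinate function $x_i$, a row is determined by $a_i$, so $\rho(x_i)\le q$. Hence $f_i=x_i\circ\mu$ and $f=x_0\circ\mu$ have width at most $p$, and $f=f_1+\dots+f_k$.

For a function $h$ on $U$, call $i$ and $j$ equivalent if $e_i+e_j$ is a period of $h$. Let $d=\lfloor(k+1)/2\rfloor$, and call an equivalence class *large* if it has more than $d$ elements. Any two sets of this size intersect.

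We claim that every circuit computing $x_0$ from $x_1,\dots,x_k$ has a gate without a large class. Suppose not. The large class of each input contains 0, and that of the output does not. Let $h$ be the first gate whose large class $K$ omits 0. Negation preserves classes, so by duality we may assume $h=h_1\wedge h_2$.

Use $x_1,\dots,x_k$ as coordinates on $U$. Then $i$ is equivalent to 0 exactly when the function ignores $x_i$. The large classes of $h_1$ and $h_2$ contain 0 and meet $K$, so each operand ignores some variable in $K$.

The function $h$ depends on the variables in $K$, and only through their sum. Fix the other variables so that $h$ becomes this sum or its complement. At a zero of $h$, one operand is zero. Flipping a variable in $K$ that this operand ignores leaves $h$ equal to zero, a contradiction.

Now let $h$ have no large class. List $\{0,\dots,k\}$ class by class, and group the elements by their position modulo $d$. This gives $d$ parts of size two or three, none containing two equivalent elements. Therefore no nonzero period of $h$ is supported in one part.

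For distinct rows $a,a'$ of the corresponding matrix, some $P$ and $y$ make $\sum_{i\in P}\langle a_i+a_i',y\rangle e_i$ nonzero. This vector is not a period, so the rows remain distinct under $h$. Thus $\rho(h)\ge q^{k+1-d}=q^{\lfloor k/2\rfloor+1}$. ∎

To study circuits far below this worst-case width, we use succinctly described parity equations.

**Definition 4.2 (Parity System).** A *parity system* consists of a number $\nu\ge1$ and a 3-CNF $\varphi$ on $N\ge3\nu$ variables.

- Its *edges* are the satisfying assignments of $\varphi$. They form a set $E$.
- Its *vertices* are the strings in $\{0,1\}^\nu$ that begin with 1.
- The *fields* $e^1,e^2,e^3$ of $e\in\{0,1\}^N$ are its first three groups of $\nu$ bits. The fields that are vertices are its *ends*.
- The *boundary* $\partial A$ of $A\subseteq E$ is the set of vertices that occur an odd number of times as an end of an edge of $A$.

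A *derivation* is a sequence of subsets of $E$, each of which is empty, a singleton, or the sum of two earlier sets. It derives each of its members. Its *Gaussian width* is the maximum of $|\partial A|$ over its members $A$.

Edges represent equations and vertices represent variables, so this is the usual notion of Gaussian width [2]. The following is our main technical theorem. It is proved in Section 5.

**Theorem 4.3.** *Let $s\ge2$. Consider a parity system on $N$ variables and a set $A_0\subseteq E$ with $|\partial A_0|=1$. There are functions $f_1,\dots,f_k,f$ of width at most 5 on $n$ variables, where*

$$k=O(s^3\log s\,\log N),\qquad n\le2^{O(sk)},$$

*such that the circuits reconfiguring $f_1,\dots,f_k$ into $f$ satisfy the following.*

1. *There is one with $O(s^2)$ gates and width at most $2^s+3$.*
2. *If $A_0$ has a derivation of Gaussian width at most 3, there is one of width at most 19.*
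3. *If there is one with $m$ gates and width less than $2^s$, then some $A$ with $\partial A=\partial A_0$ has a derivation of Gaussian width at most $5s$ and length at most $3s^22^sm$.*

*For fixed $s$, the OBDDs are computable in polynomial time from the system and the list of edges in $A_0$.*

## 5 Proof of Theorem 4.3

We first give the construction and prove items 1 and 2. We then show that a narrow function depends on most parts of its argument only through a few linear forms. Comparing these forms yields edges of the parity system, and following them through a circuit yields a derivation.

### 5.1 Cubes and Forms

Set $t=\lceil\log 2s\rceil$, $r=3st$ and $L=24s^2$. Note that $r\ge6s$.

A *cube* is a subset of $\{0,1\}^N$ obtained by fixing at most $r$ coordinates. Let $\mathcal Q$ be the set of cubes, let $\square$ be a blank symbol, and put

$$\Sigma=\mathcal Q\cup\{\square\},\qquad U=\Sigma^L .$$

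Divide the $L$ positions into $3s$ *blocks* of $8s$ consecutive positions. The *content* of a block in $y\in U$ is the set of cubes occurring there an odd number of times.

A *form* is a map $\Phi:\mathcal Q\to\mathbb F_2$. We put $\Phi(\square)=0$ and extend $\Phi$ additively to sets and lists of cubes. For $A\subseteq\{0,1\}^N$, define

$$v_A(Q)=|A\cap Q|\bmod 2,\qquad h_A(y)=\sum_{j=1}^Lv_A(y_j).$$

Both are linear in $A$.

A *relation* is a list of cubes of one of two kinds:

- a triple $Q,Q',Q''$, where $Q'$ and $Q''$ arise from $Q$ by fixing one more coordinate to 0 and to 1;
- a single cube on which some clause of $\varphi$ is false throughout.

If $A\subseteq E$, then $v_A$ vanishes on every relation.

A *vertex cube* is a set $D\subseteq\{0,1\}^\nu$ obtained by fixing at most $r$ coordinates, including the first coordinate to 1. For $a\in[3]$, let $D^a$ be the cube $\{e\in\{0,1\}^N:e^a\in D\}$. For $A\subseteq E$,

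$$v_A(D^1)+v_A(D^2)+v_A(D^3)=|\partial A\cap D|\bmod2. \tag{1}$$

Any $j\ge1$ distinct strings have distinct projections on some set of at most $j-1$ coordinates. Consequently, any $j\le5s$ distinct vertices lie in $j$ pairwise disjoint vertex cubes, one in each.

### 5.2 Tests

A *probe* is a pair $(u,u')$ of distinct elements of $U$. Its *support* is the set of positions where they differ. A function $h$ *separates* the probe if $h(u)\ne h(u')$. The probe *inserts* cubes $Q_1,\dots,Q_a$ at positions $j_1,\dots,j_a$ if these positions form its support, $u$ is blank there, and $u'$ holds the respective cubes.

A *test* is a list of $s$ probes with pairwise disjoint supports, of one of four types.

- **(T1)** There are $s$ distinct blocks such that probe $i$ changes only the $i$-th of them and preserves its content.
- **(T2)** There is a relation that every probe inserts, each at consecutive positions.
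- **(T3)** There are pairwise disjoint cubes $Q_1,\dots,Q_s$ such that probe $i$ inserts two copies of $Q_i$.
- **(T4)** There are pairwise disjoint vertex cubes $D_1,\dots,D_s$ such that probe $i$ inserts $D_i^1,D_i^2,D_i^3$.

The list $\mathcal M$ contains two families of matrices.

For every test $(u_i,u_i')_{i\in[s]}$ there is a *test matrix*, with rows $x\in\{0,1\}^s$ and columns $i\in[s]$. The entry is $u_i$ if $x_i=0$ and $u_i'$ otherwise. If $h$ separates exactly $a$ of the probes, this matrix has $2^a$ distinct rows under $h$.

For every $X\subseteq[L]$ there is a *cut matrix*, with rows $\Sigma^X$ and columns $\Sigma^{[L]\setminus X}$. The entry is the combined element of $U$.

Let $\mu$ be given by Lemma 3.1, and set $f=h_{A_0}\circ\mu$. Fix an injective encoding of $\Sigma$ by $\lceil\log|\Sigma|\rceil=O(r\log N)$ bits. The functions $f_1,\dots,f_k$ are the encoding bits of $y_1,\dots,y_L$, composed with $\mu$.

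Thus $k=O(Lr\log N)$, as required. There are at most $|U|^{2s}\le2^{2sk}$ tests, so $n\le2^{O(sk)}$. For fixed $s$, the entire construction takes polynomial time.

### 5.3 The Upper Bounds

Call a function on $U$ *local* if it depends on at most one position, and *additive* if it is a sum of local functions. An additive function gives at most two distinct rows in each cut matrix. For $e\in E$ and $0\le\ell\le L$, put

$$h_{e,\ell}(y)=\sum_{j\le\ell}v_{\{e\}}(y_j).$$

**Lemma 5.1.** *In any test, a local function separates at most one probe, $h_{e,\ell}$ separates at most three, and $h_A$ separates at most $|\partial A|$ for $A\subseteq E$.*

*Proof.* The first claim holds because the supports are disjoint.

Consider $h_{e,\ell}$. In (T1), it can separate only a probe whose block contains both $\ell$ and $\ell+1$. In (T2), the support must contain both positions. In (T3), separating probe $i$ requires $e\in Q_i$. In (T4), it requires an end of $e$ in $D_i$. These conditions hold for at most one, one, one and three probes, respectively.

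The function $h_A$ separates no probe in a test of the first three types. For (T4), use (1). ∎

Hence $\rho\le2$ for the inputs and the target, and their widths are at most 5.

*Proof of item 2.* Call an additive function *tame* if it separates at most three probes of every test. Suppose that $h$, $h'$ and $h+h'$ are tame. A probe separated by one of them is separated by exactly two. So at most $\lfloor9/2\rfloor=4$ probes of a test are separated by $h$ or $h'$.

Every Boolean combination of $h$ and $h'$ therefore gives at most 16 distinct rows in a test matrix, and at most 4 in a cut matrix. In particular, $h+h'$ can be computed from $h$ and $h'$ within width 19.

Any local function can be computed from the encoding bits of its position using only local gates. By adding local functions one at a time, we obtain $h_{e,0},h_{e,1},\dots,h_{e,L}=h_{\{e\}}$. All of these are tame. We can now follow the derivation of $A_0$, using $h_{A+A'}=h_A+h_{A'}$. All the functions $h_A$ involved are tame by Lemma 5.1. ∎

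*Proof of item 1.* For this item we add the $L$ local functions $v_{A_0}(y_j)$, composed with $\mu$, to the list of inputs. This at most doubles $k$, and we keep these inputs from now on. Their sum is $f$.

Compute the sum from left to right with $O(L)$ gates. Each gate is a Boolean combination of two additive functions, so it gives at most four distinct rows in a cut matrix. A test matrix has only $2^s$ rows. The width is therefore at most $2^s+3$. ∎

### 5.4 The Structure of Narrow Functions

Call $h:U\to\{0,1\}$ *narrow* if $\rho(h)<2^s$. A narrow function never separates all probes of a test.

A block is *good* for $h$ if $h$ depends on that block only through its content. Otherwise it is *bad*. By (T1), a narrow function has fewer than $s$ bad blocks.

**Lemma 5.2.** *Let $\beta$ be a good block of a narrow function $h$. There is a linear surjection $\pi_\beta$ from the space of all sets of cubes onto a space $G_\beta$ of dimension less than $s$, such that $h$ depends on $\beta$ only through the image of its content.*

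*Proof.* For a set $\sigma$ of at most $8s$ cubes, let $F(\sigma)$ be the function of the other blocks obtained from $h$ by giving $\beta$ the content $\sigma$. For sets of size at most $i\le8s$, define

$$\sigma\equiv_i\sigma'\quad\Longleftrightarrow\quad F(\sigma+\tau)=F(\sigma'+\tau)\ \text{ for all }|\tau|\le8s-i .$$

Consider the cut matrix in which $X$ consists of $i$ positions of $\beta$. Padding with blanks turns $\sigma$ and $\sigma'$ into rows. If these rows agree under $h$, then $\sigma\equiv_i\sigma'$. Hence $\equiv_i$ has fewer than $2^s$ classes.

*Small representatives.* Give the $j$-th cube weight $2^{|\mathcal Q|}+2^{j-1}$, and weigh a set by summing. Distinct sets have distinct weights, and a lighter set is never larger. Call $\sigma$ *reduced* if no lighter $\sigma'$ satisfies $\sigma'\equiv_{|\sigma|}\sigma$.

Subsets of a reduced set are reduced. Indeed, suppose that $\sigma_0\subseteq\sigma$ is equivalent under $\equiv_{|\sigma_0|}$ to a lighter set $\sigma_0'$. Then $\sigma_0'+(\sigma\setminus\sigma_0)$ is lighter than $\sigma$ and equivalent to it under $\equiv_{|\sigma|}$.

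A reduced set of size at least $2s$ would thus have $\binom{2s}{s}\ge2^s$ reduced subsets of size $s$. These are pairwise inequivalent under $\equiv_s$, which is impossible.

Now repeatedly replace a set by a lighter equivalent one. Since $\equiv_i$ implies $\equiv_{i'}$ for $i\le i'$, every $\sigma$ of size at most $8s$ gets a representative $\bar\sigma$ with

$$|\bar\sigma|\le\min(|\sigma|,2s),\qquad F(\sigma+\tau)=F(\bar\sigma+\tau)\ \text{ whenever }|\sigma|+|\tau|\le8s. \tag{2}$$

*The vector space.* Let $G_\beta$ be the set of classes of $\equiv_{6s}$, and write $[\sigma]$ for the class of $\sigma$. By (2), $[\sigma]=[\bar\sigma]$.

Suppose that $[\sigma]=[\sigma']$ and $\max(|\sigma|,|\sigma'|)+|\tau|\le6s$. For $|\omega|\le2s$, put $\eta=\tau+\omega$. Then

$$F(\sigma+\eta)=F(\sigma+\bar\eta)=F(\sigma'+\bar\eta)=F(\sigma'+\eta),$$

so $[\sigma+\tau]=[\sigma'+\tau]$.

It follows that $[\sigma+\tau]=[\bar\sigma+\bar\tau]$ whenever $|\sigma|+|\tau|\le6s$, and that this class depends only on $[\sigma]$ and $[\tau]$. Define it to be $[\sigma]+[\tau]$. Any three classes have representatives of total size at most $6s$, so the operation is associative. It is commutative, $[\emptyset]$ is neutral, and every class is its own inverse. Thus $G_\beta$ is an $\mathbb F_2$-vector space with fewer than $2^s$ elements.

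Define $\pi_\beta$ linearly by $\pi_\beta(\{Q\})=[\{Q\}]$. Then $\pi_\beta(\sigma)=[\sigma]$ for $|\sigma|\le6s$, so $\pi_\beta$ is onto.

Finally, split any $\sigma$ of size at most $8s$ into disjoint sets $\sigma_1,\sigma_2$ of size at most $4s$. Then $\pi_\beta(\sigma)=[\bar\sigma_1+\bar\sigma_2]$, and two applications of (2) give $F(\sigma)=F(\bar\sigma_1+\bar\sigma_2)$. Since $F$ is constant on classes, $\pi_\beta(\sigma)$ determines $F(\sigma)$. ∎

Apply the lemma to all good blocks of a narrow function $h$. Changing blocks one at a time shows that $h$ is described by a map $H$ on $\prod_{\beta\text{ good}}G_\beta$, whose values are functions of the bad blocks.

For each linear functional $\lambda=(\lambda_\beta)_\beta$ on this product that vanishes on all periods of $H$, take the tuple of forms $(\lambda_\beta\circ\pi_\beta)_\beta$. Let $J(h)$ be the space of these tuples. Let $V_\beta(h)$ be its projection to the block $\beta$. Then $\dim V_\beta(h)<s$.

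**Lemma 5.3.** *Let $h$ be narrow, and let $\beta$ be good for $h$.*

1. *The function $h$ depends on $\beta$ only through the values of the forms in $V_\beta(h)$ on its content.*
2. *Let $(\Phi_\gamma)_\gamma\in J(h)$. Take $a\le2s$ distinct positions $j_i$, lying in good blocks $\beta_i$, and cubes $Q_i$ with $\sum_{i=1}^a\Phi_{\beta_i}(Q_i)=1$. Then $h$ separates some probe that inserts these cubes at these positions.*
3. *If $h$ depends on $\beta$ only through a space $V'$ of forms with $\dim V'<2s$, then $V_\beta(h)\subseteq V'$.*

*Proof.* (1) Suppose that all forms in $V_\beta(h)$ agree on two contents $\sigma,\sigma'$. Consider the vector with $\pi_\beta(\sigma+\sigma')$ in coordinate $\beta$ and zero elsewhere. Every functional vanishing on the periods of $H$ vanishes on this vector, so it is a period.

(2) Let $\lambda$ be the functional defining the tuple. The insertion translates the argument of $H$ by a vector $\delta$ with $\lambda(\delta)=1$. So $\delta$ is not a period. Choose $z$ and a setting of the bad blocks on which $H(z)$ and $H(z+\delta)$ differ.

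The images of single cubes span each $G_\gamma$. Hence $z_\gamma$ is the image of a set of fewer than $s$ cubes. Write these cubes in block $\gamma$, avoiding the prescribed positions, and leave the rest of the block blank. This gives the first element of the required probe.

(3) Suppose that $\Phi\in V_\beta(h)\setminus V'$. Evaluations at single cubes span the dual of $V'+\langle\Phi\rangle$, which has dimension at most $2s$. So there is a set $\tau$ of at most $2s$ cubes on which $V'$ vanishes and $\Phi$ equals 1. By item 2, $h$ separates a probe inserting $\tau$ into $\beta$. This contradicts the assumption on $V'$. ∎

### 5.5 From Forms to Edges

A cube $Q$ is *odd* for a form $\Psi$ if $\Psi(Q)=1$.

**Lemma 5.4.** *Suppose that $\Psi$ vanishes on every relation and has no $s$ pairwise disjoint odd cubes. Then $\Psi=v_K$ for some $K\subseteq E$ with $|K|<s$.*

*Proof.* For $R\subseteq[N]$ with $|R|\le r$, an *$R$-cell* is a cube that fixes exactly the coordinates in $R$. Fewer than $s$ of the $R$-cells are odd. By the relations, the value of $\Psi$ on an $R$-cell is the sum of its values on the $R'$-cells inside it, whenever $R\subseteq R'$ and $|R'|\le r$.

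Start with $R=\emptyset$. As long as adding at most $t$ coordinates increases the number of odd cells, add them. There are at most $s-1$ such steps, so the final set has $|R|\le(s-1)t$.

For every $I$ with $|I|\le t$, each odd $R$-cell contains at least one odd $(R\cup I)$-cell. Since the count cannot increase, it contains exactly one, and the other $R$-cells contain none.

For each odd $R$-cell $Q$, define a point $e_Q\in Q$. Its $i$-th coordinate is the value fixed by the unique odd $(R\cup\{i\})$-cell inside $Q$. For $i\in I$, that cell contains an odd $(R\cup I)$-cell. Therefore the unique odd $(R\cup I)$-cell inside $Q$ is the one containing $e_Q$.

Let $K$ be the set of these points. Then $|K|<s$, and $\Delta=\Psi+v_K$ vanishes on all cubes fixing at most $t$ coordinates.

Suppose that $\Delta\ne0$, and take a smallest $I$ having a cell that is odd for $\Delta$. Then $|I|>t$. If two $I$-cells differ in one coordinate, $\Delta$ vanishes on their union, so it takes the same value on both. Hence all $2^{|I|}>2s$ of the $I$-cells are odd for $\Delta$. But fewer than $s$ are odd for $\Psi$, and fewer than $s$ for $v_K$. This contradiction shows $\Psi=v_K$.

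Finally, suppose that $e\in K$ falsifies a clause. Fix the variables of this clause as in $e$. Fix at most $s-2$ further coordinates as in $e$ to exclude the other points of $K$. The resulting cube is a relation and is odd, which is impossible. Thus $K\subseteq E$. ∎

The next lemma shows that forms in different blocks differ by few edges, and that small boundaries cannot grow gradually.

**Lemma 5.5.** *Let $h$ be narrow, let $\beta$ and $\gamma$ be good for $h$, and let $\Phi\in V_\beta(h)$.*

1. *There are $\Phi'\in V_\gamma(h)$ and $K\subseteq E$ with $|K|<s$ and $\Phi=\Phi'+v_K$.*
2. *If $\Phi=v_A$ with $A\subseteq E$ and $|\partial A|\le5s$, then $|\partial A|<s$.*

*Proof.* (1) We may assume $\beta\ne\gamma$. Extend $\Phi$ to a tuple in $J(h)$, and let $\Phi'$ be its component at $\gamma$.

Suppose that $\Phi$ equals 1 on a relation. Apply Lemma 5.3(2) to $s$ disjoint intervals of $\beta$. This gives a test of type (T2) all of whose probes are separated, which is impossible. So $\Phi$ vanishes on all relations, and likewise so does $\Phi'$.

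Suppose that $\Phi+\Phi'$ has $s$ pairwise disjoint odd cubes. Insert each of them once in $\beta$ and once in $\gamma$, using distinct positions. Lemma 5.3(2) gives a test of type (T3) all of whose probes are separated, which is again impossible. Now apply Lemma 5.4 to $\Phi+\Phi'$.

(2) If $s\le|\partial A|\le5s$, there are $s$ pairwise disjoint vertex cubes, each containing exactly one vertex of $\partial A$. By (1) and Lemma 5.3(2), $h$ separates all probes of a test of type (T4) supported in $\beta$. ∎

### 5.6 Main Development

We now prove item 3 of Theorem 4.3. Consider a circuit with $m$ gates and width less than $2^s$. By Lemma 3.1, all its gates are narrow.

We build one derivation while passing through the gates in order, maintaining the following invariant.

> For every gate $h$ processed so far, every block $\beta$ good for $h$, and every $\Phi\in V_\beta(h)$, the derivation contains a set $A$ with $v_A=\Phi$ and $|\partial A|<s$.

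Fix such a triple $(h,\beta,\Phi)$ for the next gate.

*Input gates.* The function $h$ is local. Choose a block $\gamma$ on which it does not depend. This block is good, and $V_\gamma(h)=0$ by Lemma 5.3(3). Lemma 5.5(1) gives $\Phi=v_K$ with $K\subseteq E$ and $|K|<s$. Derive $A=K$ from the empty set, one edge at a time.

*Internal gates.* Let $h_1,h_2$ be the operands, taking $h_1=h_2$ for a negation. There are $3s$ blocks, and each gate has fewer than $s$ bad ones. So some block $\gamma$ is good for all of $h,h_1,h_2$. By Lemma 5.3(1) and (3),

$$V_\gamma(h)\subseteq V_\gamma(h_1)+V_\gamma(h_2).$$

Lemma 5.5(1) therefore gives

$$\Phi=\Phi_1+\Phi_2+v_K,\qquad\Phi_i\in V_\gamma(h_i),\quad K\subseteq E,\quad|K|<s .$$

Let $A_1,A_2$ be the sets already derived for $\Phi_1,\Phi_2$. Derive $A_1+A_2$, and then add the edges of $K$ one at a time. The resulting set $A$ satisfies $v_A=\Phi$.

In both cases, every new set has a boundary of size at most $2(s-1)+3(s-1)<5s$. Lemma 5.5(2) then gives $|\partial A|<s$, restoring the invariant.

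Each triple adds fewer than $2s$ sets, and there are at most $m\cdot3s\cdot2^{s-1}$ triples. The derivation has length at most $3s^22^sm$ and Gaussian width at most $5s$.

It remains to consider the output $h_{A_0}$. Every block $\beta$ is good for it. By Lemma 5.3(3), $V_\beta(h_{A_0})\subseteq\{0,v_{A_0}\}$. Equation (1) shows $v_{A_0}\ne0$, so the output depends on $\beta$. Lemma 5.3(1) now gives $v_{A_0}\in V_\beta(h_{A_0})$.

We have therefore derived a set $A$ with $v_A=v_{A_0}$ and $|\partial A|<s$. The boundary of $A+A_0$ has at most $s$ vertices. If it were nonempty, a vertex cube would contain exactly one of them. This contradicts (1), since $v_{A+A_0}=0$. Hence $\partial A=\partial A_0$. ∎

## 6 Applications

We apply Theorem 4.3 to a long path and then to the computation of a Turing machine. In both cases a circuit recognizes the descriptions of the edges. We turn it into a 3-CNF by the standard encoding with one additional variable per gate. Each accepted description extends to exactly one satisfying assignment.

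### 6.1 Size Versus Width

**Theorem 6.1.** *There is a constant $\varepsilon>0$ with the following property. For all integers $W\ge19$ and $k\ge\varepsilon^{-1}\log^4W$, there are functions $f_1,\dots,f_k,f$ of width at most 5, on at most $2^{O(k\log W)}$ variables, such that:*

1. *some circuit of width at most 19 reconfigures $f_1,\dots,f_k$ into $f$;*
2. *every such circuit of width at most $W$ has at least $2^{2^{\varepsilon k/\log^4W}}$ gates;*
3. *some such circuit of width at most $2W+3$ has $O(\log^2W)$ gates.*

*Proof.* Put $s=\lfloor\log W\rfloor+1$, so $W<2^s\le2W$. For $\lambda\ge2$ and $0\le i<2^\lambda$, let $x_i$ be the vertex consisting of a 1 followed by the $\lambda$-bit representation of $i$.

Let $e_0$ have the single end $x_0$. For $1\le i<2^\lambda$, let $e_i$ have the ends $x_{i-1},x_i$. Unused fields are zero. These edges are recognized by a circuit of size $O(\lambda)$, so they form a parity system with $N=O(\lambda)$.

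Apply Theorem 4.3 with $A_0=E$. Item 3 is immediate. The set $\{e_0,\dots,e_i\}$ has boundary $\{x_i\}$, so $E$ has a derivation of Gaussian width 2. This proves item 1.

If $e_i$ is the last edge of a nonempty set $A$, then $x_i\in\partial A$. So $\partial$ is injective, and $\partial A=\partial E$ forces $A=E$. A derivation of $E$ must introduce every edge as a singleton. Therefore a circuit with $m$ gates and width at most $W$ satisfies

$$3s^22^sm\ge2^\lambda .$$

The construction uses at most $cs^3\log s\log\lambda$ inputs, for an absolute constant $c$. Choose

$$\lambda=2^\ell,\qquad\ell=\left\lfloor\frac{k}{cs^3\log s}\right\rfloor,$$

and pad the inputs with copies of $f_1$ to obtain exactly $k$.

If $\varepsilon$ is small enough, the assumption on $k$ gives $\ell\ge\log(8s)$ and $\ell-1\ge\varepsilon k/\log^4W$. Then $3s^22^s\le2^{4s}\le2^{\lambda/2}$. Hence $m\ge2^{\lambda/2}=2^{2^{\ell-1}}$, proving item 2. ∎

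For fixed $W$, the OBDDs have total size $2^{O(k)}$. The lower bound is therefore exponential in a positive power of their size.

### 6.2 Deciding Whether a Narrow Circuit Exists

**Theorem 6.2.** *Fix $W\ge19$. Given OBDDs of width at most 5, it is EXPTIME-hard to distinguish*

$$\mathrm w^*(f;f_1,\dots,f_k)\le19\qquad\text{from}\qquad\mathrm w^*(f;f_1,\dots,f_k)>W .$$

*FreeReconfiguration with this fixed $W$ is EXPTIME-complete.*

*Proof.* There are $2^{O(n)}$ functions of width at most $W$ on $n$ variables. Start from the inputs of width at most $W$, and close under Boolean operations whose results have width at most $W$. This decides the problem in exponential time.

For hardness, fix a one-tape deterministic machine running in exponential time, and an input word $u$. Each cell of its computation table is determined by at most three cells of the previous row. We may assume that acceptance is indicated by one symbol in one cell of the last row.

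*Statements and rules.* A *statement* asserts that a particular cell holds a particular symbol. Rules without premises give the first row. The transition function gives rules with at most three premises for the other rows. Add a statement $\mathsf{goal}$, declared true exactly when the machine accepts, and one rule deriving it from the accepting statement.

A rule with true premises has a true conclusion. Every true statement is the conclusion of a rule with earlier true premises. Each statement is a premise of at most $\Delta$ rules, for a constant $\Delta$.

*The parity system.* Put $s=\lfloor\log W\rfloor+1$, $g=5s$ and $R=4g+1$. Fix a prime $q\ge\max(\Delta,R^2)$. For each statement $a$ and each $z\in\mathbb F_q^3$, create a vertex $(a,z)$, called a *signal* of $a$. For $j\in\mathbb F_q$ and $z\in\mathbb F_q^3$, define the line

$$\ell(j,z)=\{(x,\ z_1x+z_2,\ z_3x+j):x\in\mathbb F_q\}.$$

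Lines with different parameters share at most one point.

Create a *gadget* for each rule and each $z\in\mathbb F_q^3$. Suppose that $a$ is a premise, and that the rule has index $j$ among the rules with premise $a$. For the two-element sets $\{\alpha,\alpha'\}\subseteq[R]$, choose distinct signals $x_{a,\{\alpha,\alpha'\}}$ of $a$ on the line $\ell(j,z)$, in a fixed canonical way.

For $\alpha\in[R]$, *segment* $\alpha$ lists the signals $x_{a,\{\alpha,\alpha'\}}$ for all premises $a$ and all $\alpha'\ne\alpha$. Concatenate the segments, and append the *output* signal $(b,z)$, where $b$ is the conclusion. Call the resulting list $x_1,\dots,x_T$. For a rule without premises, $T=1$.

The gadget consists of edges $e_1,\dots,e_T$, where $e_i$ has ends $y_{i-1},x_i,y_i$. The vertices $y_1,\dots,y_{T-1}$ are private to the gadget, and $y_0,y_T$ are absent. We also regard each segment as a set of edges. Every premise signal occurs twice, so the boundary of a gadget is its output.

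Describe an edge by its three fields followed by its gadget and index. These descriptions have polynomial length and are recognizable in polynomial time. We obtain a parity system with $N=|u|^{O(1)}$. Let $A_0$ be one gadget of the rule for $\mathsf{goal}$. It has constantly many edges.

*If the machine accepts.* We show by induction on the statements that every gadget with true premises has a derivation of Gaussian width at most 3.

For each premise signal $x$, fix an already derived gadget $B_x$ with boundary $\{x\}$. For $i<T$, derive $\{e_i\}+B_{x_i}$, whose boundary has at most two vertices. Add these sets in order, and finally add $\{e_T\}$. Each running sum has a one-vertex boundary. Each $B_x$ is added twice, so the final sum is the gadget itself.

In particular, $A_0$ is derived. Theorem 4.3(2) gives $\mathrm w^*\le19$.

*If the machine rejects.* Call a gadget *unsound* if one of its premises is false. A set $A$ *splits* a gadget or segment if it contains some but not all of its edges. In that case, $\partial A$ contains a private vertex between two consecutive edges of that gadget or segment. So a set with $|\partial A|\le g$ splits at most $g$ gadgets and at most $g$ segments.

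We claim that no set in a derivation of Gaussian width at most $g$ contains a whole segment of an unsound gadget. This holds for empty sets and singletons, since these segments have at least $R-1$ edges.

Let $A=A'+A''$, where the claim holds for $A'$ and $A''$. Then $A$ meets at most $2g$ segments of each unsound gadget. In particular, it contains no unsound gadget.

Suppose that $A$ contains segment $\alpha$ of a gadget $\Gamma$ with a false premise $a$. At least $R-2g$ segments $\alpha'$ of $\Gamma$ are disjoint from $A$. For each of them, the signal $x_{a,\{\alpha,\alpha'\}}$ belongs to $\partial(A\cap\Gamma)$. We count how many of these signals the other gadgets can cancel.

- A gadget contained in $A$ has true premises. It contributes only a signal of a true statement, so it cancels none.
- A split gadget other than $\Gamma$ contains at most one of these signals. Either $a$ is its conclusion, or it uses a different line for $a$, or it does not involve $a$.

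At most $g$ gadgets are split. Hence $|\partial A|\ge R-3g>g$, a contradiction. This proves the claim.

Now suppose that such a derivation contains $A$ with $\partial A=\partial A_0$. This boundary has no private vertex, so $A$ is a union of gadgets. By the claim, they all have true premises. One of them must output a signal of $\mathsf{goal}$, although $\mathsf{goal}$ is false. Thus no such derivation exists, and Theorem 4.3(3) gives $\mathrm w^*\ge2^s>W$.

Since $s$ is fixed, the reduction takes polynomial time. ∎

**Corollary 6.3.** *For $p\ge2$, FreeReconfiguration can be solved in time $2^{O(2^k)}p^{O(k)}n$. It cannot be solved deterministically in time $2^{2^{o(k)}}n^{O(1)}$, even for $p=5$ and any fixed $W\ge19$.*

*Proof.* For each of the $2^{2^k}$ Boolean functions $g$ of $k$ variables, use the product OBDD to compute the width of $g(f_1,\dots,f_k)$ and to compare it with $f$. This takes time $p^{O(k)}n$ per function. Among the functions giving width at most $W$, compute the closure of the projections under AND, OR and NOT, in time $2^{O(2^k)}$.

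The reduction in Theorem 6.2 has $k=O(\log|u|)$ and $n=|u|^{O(1)}$. An algorithm with the second running time would put every language of EXPTIME in time $O(2^{|u|})$. This contradicts the deterministic time hierarchy theorem. ∎

## 7 Conclusion and Related Work

A bound on reconfiguration width can raise the necessary circuit size from exponential to doubly exponential in the number of inputs. Our lower bounds also apply when the inputs are chosen from the class of a second-order finite automaton, as in [11]. It suffices to take the automaton accepting exactly our $k$ OBDDs, which has $O(kn)$ states.

Large intermediate diagrams have been studied in knowledge compilation and proof complexity. De Colnet and Mengel [5] prove exponential lower bounds for bottom-up compilation by conjunction and restructuring. Krajíček [10] and Segerlind [15] prove lower bounds for OBDD-based refutations. These results bound the total or intermediate size of every derivation from below. In Theorem 6.1, constant width is achievable, and it is the number of operations that explodes. Our circuits may also use negation and disjunction freely. On the other hand, [5] permits the structure of the diagrams to change, whereas our variable order is fixed.

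Trade-offs that push one measure beyond its unrestricted worst case are called *supercritical*. Razborov [13] obtained a doubly exponential trade-off for narrow tree-like resolution. His idea of condensing a large hard instance into few variables is a precedent for Theorem 4.3. De Rezende et al. [14] and Göös et al. [7] proved supercritical trade-offs between size and depth for monotone circuits.

The closest analogue of our results is due to Berkholz [3]. For each fixed $c\ge3$, he constructs formulas with constant-length resolution refutations of width $c+1$, whose refutations of width $c$ have length $\Omega(n^{c-1})$. He also proves that deciding resolution width is EXPTIME-complete when the width is part of the input. At fixed resolution width, both the necessary length and the decision time are polynomial. For reconfiguration, exponential length and EXPTIME-hardness already occur at fixed width, across any constant gap.

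Several of our proof ideas have antecedents. The reduced sets of Lemma 5.2 adapt the familiar fact that standard monomials are closed under division. Lemmas 5.2 and 5.4 are discrete relatives of flat extension for moment matrices [6]. Passing from short local lists to global assignments also appears in the work of Barto and Kozik [1], and sums of few assignments appear in that of Khot and Saket [9]. The gadgets of Theorem 6.2 play the role of the one-way switches used by Grohe [8] and Berkholz [3]. Their edges are parity constraints in the style of Tseitin [12].

We have not optimized the constant 19 or the power in $\log^4W$. Theorem 4.1 shows that, for inputs and targets of constant width, the blow-up disappears once $W\ge2^{ck}$ for a suitable constant $c$. It remains open whether doubly exponential size can be forced at $W=2^{\Omega(k)}$, and whether it persists when each gate may choose its own variable order.
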